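# On the Copying Capacity of Deep Recurrent Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep recurrent networks are believed to remember more than shallow ones. Levine, Sharir, Ziv and Shashua supported this belief for Recurrent Arithmetic Circuits by proving a combinatorial gap in Start-End separation rank, and tested it empirically on the Copying Memory Task. We determine how large the advantage of depth on that task can be. A shallow circuit with $R$ channels can copy between $R-4$ and $R$ symbols. We prove that the longest strings over $q$ letters that a circuit of depth $L\ge2$ can copy have length

$$(1+o(1))\binom L2 R\log_q(RL)$$

as $R\to\infty$, uniformly in the depth and in the delay. The upper bound allows arbitrary real weights and exact arithmetic, and explicit constructions attain it, including the leading constant. At any fixed depth, the advantage over a shallow circuit is therefore only logarithmic. When the depth may grow, a budget of $W$ weights copies $\Theta(W^2\log W)$ symbols, against $\Theta(\sqrt W)$ for one layer.

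*Keywords:* recurrent neural networks, depth, memory capacity, copying task, sign patterns, bit extraction.

## 1 Introduction

A recurrent network must carry everything it knows about the past in its hidden state. Stacking layers enlarges this state, and it also strengthens the computation that reads the state back. A quantitative account of memory in deep networks has to capture both effects.

Levine et al. [10] studied this question for Recurrent Arithmetic Circuits (RACs). With $R$ channels, $M$ input features and $T$ time-steps, a shallow RAC has Start-End separation rank at most $R$. They proved that almost every RAC of depth two has rank at least $\binom{\min\{M,R\}+T/2-1}{T/2}$, and conjectured further growth with depth. They inferred that a fixed budget is better spent on layers than on channels, and tested this by training orthogonal recurrent networks on the Copying Memory Task [2, 7]. However, a large rank does not say how many symbols a network can give back.

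Later results on copying concern other settings. Jelassi et al. [8] show that the number of bits in the state must be linear in the length of the string, which places no limit on a real-valued state. Lizaire et al. [11] prove that a *linear* recurrent network of width $R$ and depth $L$ can delay a real input by $L(R-1)$ steps and no more. For multiplicative networks they show that each layer strictly enlarges the function class, without quantifying the gain in memory. Arda et al. [1] obtain precision-free lower bounds on the size of state-space models for a content addressing problem. To our knowledge, even the order of growth of the copying capacity of a deep RAC has not appeared in the literature.

We determine this capacity asymptotically at every depth. For the upper bound we count sign patterns with Warren's theorem [12], as in the VC-dimension bounds of [4, 6]. The constructions store many digits in one real number. This is the idea of bit extraction [3, 4], which was also used for recurrent networks in [9]. The new difficulty is to lose nothing in the leading constant. Almost every channel must store digits, and almost every layer must raise the degree as fast as the upper bound permits. In addition, the digits must leave at the rate of one per step, although no information can pass from a layer to a lower one.

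Section 2 recalls the model. Section 3 defines the copying capacity and relates it to sign patterns. Section 4 states the main theorem, discusses its consequences and outlines its proof. Full proofs are in the appendices.

## 2 Recurrent Arithmetic Circuits

An RAC of depth $L$ and width $R$ has hidden states $\mathbf h^{t,l}\in\mathbb R^R$ and class scores $\mathbf y^t$, given by

$$\mathbf h^{t,l}=\big(W^{\mathrm H,l}\mathbf h^{t-1,l}\big)\odot\big(W^{\mathrm I,l}\mathbf h^{t,l-1}\big),\qquad \mathbf y^t=W^{\mathrm O}\mathbf h^{t,L}.\tag{1}$$

Here $\odot$ is the entrywise product, and $\mathbf h^{t,0}$ is the one-hot encoding of the symbol read at time $t$. The matrices and the initial states $\mathbf h^{0,l}$ are arbitrary real parameters. As in [10], arithmetic is exact. The prediction is the class with the largest score, with ties going to the lowest index.

Our upper bounds use only that a new state is affine in each of its two arguments separately. They therefore hold for any input encoding, and the bound for $L\ge2$ also covers biases and the activation-free second-order networks of [11]. The constructions use (1) exactly as written.

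We write $\log$ for $\log_2$, and $[\,\cdot\,]$ for the indicator of a condition.

## 3 Measuring Memory by Recall

### 3.1 The Copying Capacity

Fix an alphabet $\{0,\dots,q-1\}$ with $q\ge2$. We use the task of [10, Section 5.1]. Its input consists of data symbols $x_1,\dots,x_m$, then $B$ blanks, a trigger, and $m-1$ more blanks. The network must predict a blank during the first $m+B$ steps, and must predict $x_i$ at time $m+B+i$.

The **copying capacity** $\operatorname{cap}(R,L,B)$ is the largest $m$ for which some RAC of width $R$ and depth $L$ does this on all $q^m$ data strings.

The experiments in [10] tolerate a few errors. We say that a network has *accuracy* $1-\delta$ if, on uniformly random data, the expected fraction of wrong predictions among the last $m$ is at most $\delta$.

### 3.2 Bounding the Copying Capacity via Sign Patterns

From the trigger onward, the input does not depend on the data. The recalled string is thus a function of the state at time $m+B$, and the complexity of this function is controlled by degrees.

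**Claim 1.** *Fix the inputs after time $t_0$. For $k\ge1$, the entries of $\mathbf h^{t_0+k,l}$ are polynomials in $\mathbf h^{t_0,1},\dots,\mathbf h^{t_0,l}$. Their degree in $\mathbf h^{t_0,j}$ is at most $\binom{k+l-j-1}{l-j}$.*

*Proof.* Call this degree $D(k,l)$. By (1), $D(k,l)\le D(k-1,l)+D(k,l-1)$. The boundary values are $D(k,j-1)=0$, $D(0,j)=1$, and $D(0,l)=0$ for $l>j$. Pascal's rule gives the bound. ∎

**Claim 2.** *Suppose that an RAC has accuracy $1-\delta$ on strings of length $m$, where $0\le\delta\le1/2$. Put $\kappa=(1-\delta)\log q-H(\delta)$, where $H$ is the binary entropy, and put $C=8e(q+2)^2$. Then*

$$\kappa m\le 1+RL\log\big(C(m/R+L)\big)+R\sum_{j=0}^{L-1}\log\binom{m+j-1}{j}.\tag{2}$$

*Proof.* Choose $\eta>0$ smaller than every positive difference between two scores that occurs on a legal input. Consider $y_a^t-y_b^t-\eta$ for the last $m$ times $t$ and all pairs of classes $a,b$. These are at most $(q+2)^2m$ polynomials in the state at time $m+B$. None vanishes at a state reached by a legal input, and their signs determine the recalled string $\hat x$. By Claim 1 and Lemma 1 (Appendix B.5), the logarithm of the number of possible strings $\hat x$ is at most the right side of (2).

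This logarithm is at least the mutual information of $x$ and $\hat x$, which is at least $m\log q$ minus the sum of the conditional entropies of $x_i$ given $\hat x_i$. If position $i$ has error probability $\delta_i$, Fano's inequality bounds its conditional entropy by $H(\delta_i)+\delta_i\log q$. By concavity of $H$, the mutual information is at least $\kappa m$. ∎

## 4 The Effect of Depth on the Copying Capacity

### 4.1 The Capacity of Shallow and Deep Networks

**Theorem 1.** *Fix $q\ge2$.*

1. *For all $R\ge5$ and $B\ge0$,*
$$R-4\le\operatorname{cap}(R,1,B)\le R.$$
2. *For every $\varepsilon>0$ there is $R_0=R_0(q,\varepsilon)$ such that for all $R\ge R_0$, all $L\ge2$ and all $B\ge0$,*
$$(1-\varepsilon)\binom L2R\log_q(RL)\ \le\ \operatorname{cap}(R,L,B)\ \le\ (1+\varepsilon)\binom L2R\log_q(RL).$$

*For fixed $\delta\le1/2$ with $\kappa>0$, the upper bound in part 2 holds at accuracy $1-\delta$ after multiplication by $(\log q)/\kappa$, with $R_0$ depending also on $\delta$.*

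The theorem limits what the rank separation of [10] can imply for this task. A shallow RAC needs combinatorially many channels to compute the same function as a generic RAC of depth two. Yet it needs only about $R\log_qR$ channels to copy as much as *any* RAC of depth two and width $R$.

The theorem also shows that depth does more than supply additional state. Each of the $RL$ channels returns about $\frac{L-1}{2}\log(RL)$ bits on average. At large width, a third layer triples the capacity of two layers, and a fourth doubles it again.

*Proof sketch of Theorem 1.* Part 1 is linear algebra, and the upper bound in part 2 follows by solving (2) for $m$.

The upper bound also tells us what to build. Let $s\approx\log_q(RL)$. A channel with $k$ layers above it should hold a number $\theta$ with $ks$ digits. The digit in position $j$ can be read from the argument of $\exp(2\pi\mathrm i\,q^j\theta)$. We approximate one complex exponential by a Taylor polynomial, and let each further layer raise the result to a power of at most $q^s$. The stored numbers circulate in linear loops, which cost one channel per number.

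When $L\le\log^3R$, a layer can devote $O(q^s)=o(R)$ channels to powering. Each output digit can then be extracted by its own pass through the layers.

For larger $L$, the number $q^s$ may far exceed $R$. We then compute each power slowly, in a constant number of channels, and take all the digits of $\theta$ from a single pass. Many passes run at once. A new number enters every $J$ steps and releases a digit every $F$ steps. We choose $F$ coprime to $J$, so that exactly one digit is released at each step. The full proof is in Appendix B. ∎

### 4.2 Dividing a Budget Between Width and Depth

The number of weights, and the number of multiplications per step, are both of order $W=R^2L$. By Theorem 1, the capacity is asymptotic to $\sqrt W$ at depth one, and to

$$\tfrac14(L-1)\sqrt L\,\sqrt W\log_qW$$

at fixed depth $L\ge2$. Optimizing over the depth gives a precise form, for RACs, of the hypothesis tested in [10].

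**Corollary 1.** *The largest copying capacity among RACs with $R^2L\le W$ is $\Theta(W^2\log W)$. This order is attained at a width independent of $W$.*

*Proof.* Take $R_0$ for $\varepsilon=1/2$. The choice $R=R_0$, $L=\lfloor W/R_0^2\rfloor$ gives the lower bound. For the upper bound, use $RL\le W$ and $RL^2\le W^2$ when $R\ge R_0$. Pad narrower networks with zero channels to width $R_0$, and use $L\le W$. ∎

## 5 Discussion

The copying capacity of an RAC is governed by one rule: a channel holds about $\log(RL)$ retrievable bits for each layer above it. Low layers are the most valuable for storage, and high layers are what makes that storage readable. The delay has no effect on the leading term.

These are statements about expressiveness. Our weights depend on $m$ and $B$, and we make no claim that they are numerically stable or that training finds them. Growing precision is unavoidable, since $RL$ channels must distinguish $q^m$ strings. We have not optimized $R_0$, and the theorem does not predict the numbers measured in [10], which concern a different recurrent unit. It remains open whether one choice of weights can attain the same leading constant for all delays.

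## Appendix A: Register Programs for Recurrent Arithmetic Circuits

### A.1 Programs

A *program* consists of real registers, arranged in levels $1,\dots,L$, with arbitrary initial values. A *signal at level $l$* is an affine function of the registers of that level. Any function of the current symbol is a signal at level $0$. A register $v$ at level $l$ is updated by

$$v(t)=\sum_i\alpha_i(t-1)\,\beta_i(t),$$

where each $\alpha_i$ is a signal at level $l$ and each $\beta_i$ is a signal at level $l-1$. The *cost* of a level is the total number of terms in its updates. Complex registers are pairs of real ones, so a complex term costs at most four.

**Claim 3.** *A program with $L$ levels, each of cost at most $R-1$, is realized by an RAC of depth $L$ and width $R$. Any real signals at level $L$ can serve as its scores.*

*Proof.* Give each term its own channel, and add to each layer a channel that keeps the value $1=1\cdot1$. At level $0$, every function of the symbol, including the constant, is linear in the one-hot encoding. Each register is the sum of its channels, so every signal is linear in the channels, and the updates have the form (1). Put the initial value of a register in one of its channels, and zero in the others. ∎

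We put $x_t=0$ for $t\notin\{1,\dots,m\}$. This is a signal at level $0$, with blanks and the trigger read as zero. We usually define signals for all $t\in\mathbb Z$. Their values for $t\le0$ do not depend on the data, and their values at $t=0$ are the initial values.

We use the following operations freely.

- **Forwarding** a signal to the next level takes no time and costs one term.
- **Delaying** a signal by one step within its level costs one term.
- **A counter** consists of $p$ registers that rotate a one-hot vector. It makes every $p$-periodic sequence a signal at its level.
- **Gating** forms $\gamma(t)u(t)$ for a data-independent sequence $\gamma$. It is one term in the level above $u$, provided that level holds $\gamma(t+1)$ at time $t$.
- **A drum** of length $N$ is a sequence $Z(t)=\lambda Z(t-N)+u(t)$, where $\lambda>0$, $u$ is real, and $u$ and $Z$ vanish for $t\le0$. Its *taps* are $Z(t-b)$ for $0\le b<N$. One level holds all the taps at cost $N+1$.

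In every construction it suffices to make the scores of the $q$ letters correct during the last $m$ steps. Indeed, the register $\phi(t)=\phi(t-1)+[\text{trigger at }t]$, with $\phi(0)=0$, costs two terms and can be forwarded. Give the blank the score $A(1-2\phi)$ and the trigger the score $-A$. Here $A$ exceeds the absolute values of all letter scores on the finitely many legal inputs.

### A.2 Polynomials, Long Drums and Clocks

**Claim 4.** *Let $u$ be a signal at level $l$, and let $P_t$ be polynomials of degree at most $K$ that are $p$-periodic in $t$. Then $P_t(u(t-K))$ can be computed at level $l+1$, at an added cost of $O(K+p)$ in levels $l$ and $l+1$.*

*Proof.* Keep $u(t-1),\dots,u(t-K)$ in level $l$, and a counter in level $l+1$. Write $P_t(z)=\sum_{i=0}^Kc_i(t)z^{K-i}$, and set

$$w_0(t)=c_0(t+K),\qquad w_i(t)=w_{i-1}(t-1)\,u(t-i)+c_i(t+K-i).$$

The values $w_i(t-K+i)$, for $i=0,\dots,K$, are the successive steps of Horner's rule for $P_t$ at $u(t-K)$. Thus $w_K$ is the required signal. ∎

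A drum longer than a level appears to need feedback from higher levels. Partial fractions remove this need with almost no waste of channels.

**Claim 5.** *Let $\rho\ge2$ be even. Any two taps of a drum of length $N$ can be computed from its input by $\lceil N/\rho\rceil+1$ levels of cost $\rho+O(1)$.*

*Proof.* Let $X$ denote delay by one step. The tap $Z(t-b)$ results from applying the power series $X^b/(1-\lambda X^N)$ to $u$. The denominator has distinct roots, and is a product of real quadratics and at most one linear factor. Group these into at most $\lceil N/\rho\rceil$ pairwise coprime polynomials $D_i$, with $\deg D_i\le\rho$ and $D_i(0)=1$. Since $b<N$,

$$\frac{X^b}{1-\lambda X^N}=\sum_i\frac{A_i(X)}{D_i(X)},\qquad \deg A_i<\deg D_i,$$

with real polynomials $A_i$. Level $i$ solves the recurrence $D_i(X)y_i=u$ by keeping the latest $\deg D_i$ values of $y_i$, at cost $\deg D_i+1$. Then $A_i(X)y_i$ is a signal at that level, and the next level adds it to a running sum. A second tap uses the same $y_i$ and one more running sum. ∎

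A *clock* is a periodic sequence that does not depend on the data.

**Claim 6.** *A clock $\gamma$ of period $P\ge2$ that changes value at most $k\ge1$ times per period can be computed by $O(k\log P)$ levels of cost $O(1)$.*

*Proof.* Fix an integer $a$. Put $\zeta=e^{2\pi\mathrm i/P}$ and $\sigma_n(t)=\sum_{0\le j<n}\zeta^{j(t-a)}$. Then $\sigma_1=1$ and

$$\sigma_{2n}(t)=\big(1+\zeta^{n(t-a)}\big)\sigma_n(t),\qquad \sigma_{n+1}(t)=\sigma_n(t)+\zeta^{n(t-a)}.$$

The sequence $\zeta^{n(t-a)}$ is a constant multiple of its previous value, so each identity takes one level of constant cost. Following the binary expansion of $P$, we reach $\sigma_P(t)/P=[t\equiv a \bmod P]$ in $O(\log P)$ levels.

The difference $\gamma(t)-\gamma(t-1)$ is a linear combination of at most $k$ such indicators. Compute them one above another, keeping a running sum. A last level adds this sum to its own previous value. ∎

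## Appendix B: Deferred Proof of Theorem 1

Implied constants may depend on $q$. All $o(\cdot)$ terms refer to $R\to\infty$, and are uniform in $B$ and in the depths under consideration.

### B.1 The Copying Capacity of Shallow RACs

Suppose a shallow RAC solves the task. The difference $\ell_i=y_1^{m+B+i}-y_0^{m+B+i}$ is a linear form in $\mathbf h^{m+B,1}\in\mathbb R^R$. On data from $\{0,1\}^m$, it is positive exactly when $x_i=1$. If $m>R$, there is a relation $\sum_ic_i\ell_i=0$ with some $c_i>0$. The data $x_i=[c_i>0]$ make this sum positive, a contradiction.

Conversely, use the drum $Z(t)=Z(t-m)+x_t$ and the tap $b=B\bmod m$. At time $m+B+i$ the tap equals $x_i$. The score $2aZ(t-b)-a^2$ is then uniquely maximized at $a=x_i$. The drum and $\phi$ together cost $m+3$, so Claim 3 allows $m=R-4$. ∎

### B.2 Upper Bound for Deep RACs

For $1\le j<L$ we have $(L/j)^j\le e^L$, and hence

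$$\binom{m+j-1}{j}\le\Big(\frac{e(m+L)}{j}\Big)^j\le e^{2L}(m/L+1)^j.$$

The sum in (2) is therefore at most $\binom L2\log(m/L+1)+O(L^2)$.

Write $m=\lambda RL^2$. Since $\binom L2\ge L^2/4$, the desired bound is immediate for large $R$ if $\lambda<1$. Otherwise $m/L+1\le2\lambda RL$ and $m/R+L\le2\lambda L^2$. Dividing (2) by $RL^2$ gives

$$\kappa\lambda\le L^{-2}\binom L2\log(RL)+O(1+\log\lambda).$$

For fixed $\kappa>0$ this implies $\lambda=O(\log(RL))$. Substituting back, we obtain

$$\kappa m\le\binom L2R\,\big(\log(RL)+O(\log\log(RL))\big).$$

This is the required bound, with $\kappa=\log q$ for exact copying. ∎

### B.3 Lower Bound When $2\le L\le\log^3R$

Here and in Appendix B.4, we put $\Delta=m+B$ and

$$s=\Big\lfloor\log_q\frac{RL}{\log^4(RL)}\Big\rfloor=(1-o(1))\log_q(RL),\qquad E_n(y)=\sum_{k=0}^{n-1}\frac{(2\pi\mathrm iy)^k}{k!}.$$

A *word* is a number $\theta=\sum_{j=0}^{sL-1}a_jq^{-j-1}$ with digits $a_j\in\{0,\dots,q-1\}$. Lemma 2 shows how to read a digit of a word from a power of $E_n$.

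**Parameters.** Let $K=40q^s$ and $p=\binom L2s$. Both are $O(R/\log R)$. The program below costs $N+O(K+p)$ per level, where $N$ is the length of its drums. We can therefore choose $N=R-O(R/\log R)$, with $N\equiv1\pmod p$, so that every level costs at most $R-1$. We will copy

$$m=Np=(1-o(1))\binom L2R\log_q(RL)$$

symbols.

**Storage.** Label the residues modulo $p$ bijectively by the pairs $(l,j)$ with $1\le l<L$ and $0\le j<(L-l)s$. Let $\gamma_l(t)=q^{-j-1}$ if $t$ has label $(l,j)$ for some $j$, and let $\gamma_l(t)=0$ otherwise. Level $l<L$ holds a counter and the drum

$$Z_l(t)=Z_l(t-N)+\gamma_l(t)x_t.$$

By the Chinese remainder theorem, each combination of a label and a residue modulo $N$ occurs exactly once in $\{1,\dots,m\}$. So every $Z_l(t)$ is a word. Moreover, if $i\in\{1,\dots,m\}$ has label $(l,j)$, then digit $j$ of $Z_l(t)$ equals $x_i$ whenever $t\ge i$ and $t\equiv i\pmod N$.

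**Recall.** For each label $(l,j)$, fix a decomposition $j=j_l+\dots+j_{L-1}$ into integers between $0$ and $s$. Put $b_k=(\Delta-(L-k)K)\bmod N$ and $u_1=0$. By Claim 4, level $k+1$ can compute

$$u_{k+1}(t)=P_{k,t}\big(Z_k(t-K-b_k)\big)+Q_{k,t}\big(u_k(t-K)\big).$$

The polynomials are determined by the label $(l,j)$ of $t-\Delta+(L-k-1)K$, as follows.

- If $k<l$, both are zero.
- If $k=l$, then $P_{k,t}(\theta)=E_K(q^{j_l}\theta)$ and $Q_{k,t}=0$.
- If $k>l$, then $P_{k,t}=0$ and $Q_{k,t}(z)=z^{q^{j_k}}$.

They are $p$-periodic in $t$ and have degree at most $K$.

Let $i\in\{1,\dots,m\}$ have label $(l,j)$. Unwinding the recursion gives

$$u_L(i+\Delta)=E_K(q^{j_l}\theta)^{q^{j-j_l}},\qquad \theta=Z_l\big(i+\Delta-(L-l)K-b_l\big).$$

The argument of $Z_l$ is congruent to $i$ modulo $N$. It is at least $i$, because $\Delta\ge Np\ge LK$ for large $R$. Hence digit $j$ of $\theta$ is $x_i$.

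Finally, for large $R$,

$$\frac{(2\pi q^s)^K}{K!}\le\Big(\frac{2\pi e}{40}\Big)^K\le2^{-K}\le\tfrac12q^{-2sL}.$$

By Lemma 2, scores that are real-linear in $u_L$ predict $x_i$ at time $i+\Delta$. ∎

### B.4 Lower Bound When $L>\log^3R$

Fix an integer $G\ge6$. Implied constants, and the rates in $o(\cdot)$, may now also depend on $G$.

**Parameters.** Put

$$d=\lfloor L/G\rfloor,\qquad \rho=2\lfloor(1-1/G)R/2\rfloor.$$

Let $r$ be the largest integer with $r\equiv1\pmod s$ and $r\le R/\log R$. Then $r\ge1$ and $r+s>R/\log R$, so $r\ge R/(2s\log R)$.

We build one module for each $g=1,\dots,G-5$. Suppressing the index $g$, define

$$J=gds-1,\qquad F=(rJ+1)/s.$$

The number $F$ is an integer, since $rJ\equiv-1\pmod s$. It is coprime to $J$, since $sF-rJ=1$. Also $rd/2\le F\le rL$. By the choices of $r$ and $s$, this gives

$$F\ge q^s+3\quad\text{for large }R,\qquad F=o(Rd).\tag{3}$$

By the prime number theorem, the two largest primes not exceeding $\rho(d-1)$ are both $(1-o(1))\rho d$. Their product exceeds $J$, so one of them is coprime to $J$. Call it $N$.

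Module $g$ will copy a segment of $n_g=(N-2F)J$ consecutive data symbols. These segments partition the data, so

$$m=\sum_gn_g=(1-o(1))\Big(1-\frac1G\Big)\frac{(G-4)(G-5)}{G^2}\binom L2R\log_q(RL).\tag{4}$$

Taking first $G$ and then $R_0$ large makes (4) at least the bound in the theorem. It remains to build the modules and fit them into the network.

**Packing.** Let the segment of module $g$ be $t_0<t\le t_0+n_g$. Gate $x_t$ by the $m$-periodic indicator of this segment, and call the result $u(t)$. It equals $x_t$ on the segment and zero elsewhere. Feed it to the drum

$$S(t)=qS(t-F)+u(t).$$

For every integer $v$, the number

$$\theta_v=q^{-J}S(vJ)-S((v-F)J)=\sum_{j=0}^{J-1}u\big(vJ-(J-1-j)F\big)\,q^{-j-1}$$

is a word. As $F$ and $J$ are coprime, each integer $i$ has a unique representation

$$i=vJ-(J-1-j)F,\qquad 0\le j<J.\tag{5}$$

For $i$ in the segment, digit $j$ of $\theta_v$ is $x_i$.

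**Storage.** Put $t_1=t_0+n_g+JF$, and use a second drum

$$Z(t)=Z(t-N)+[J\mid t]\,[t\le t_1]\,S(t).$$

For $t\ge1$, the gate $[t\le t_1]$ equals $\chi(t-1)$, where $\chi(0)=1$ and $\chi(t)=\chi(t-1)(1-[t_1\mid t])$. So it needs only one clock and one register.

The interval $I=(t_0-JF,\,t_1]$ has length $NJ$. It contains exactly $N$ multiples of $J$, and these are distinct modulo $N$. Since $S$ vanishes up to time $t_0$, nothing is written outside $I$. Therefore

$$Z(t)=S(vJ)\qquad\text{if }vJ\in I,\quad t\ge vJ,\quad t\equiv vJ\pmod N.\tag{6}$$

If $i$ lies in the segment and $v$ is given by (5), then both $vJ$ and $(v-F)J$ lie in $I$.

**Recall.** Put

$$\nu=2G+3,\qquad \Lambda=\Delta-(sd+J-1)F-\nu-4.$$

We have $\Delta\ge(N-2F)J$, $sd-1\le J$ and $F=o(N)$, so $\Lambda\ge0$ for large $R$. Use the taps $b=\Lambda\bmod N$ and $b'=(\Lambda+JF)\bmod N$ to form

$$\Theta(t)=q^{-J}Z(t-b)-Z(t-b').$$

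By (6), $\Theta(vJ+\Lambda)=\theta_v$ for every $v$ that arises from the segment.

Claim 4 computes $\xi(t)=E_\nu(q^{-sd}\Theta(t-\nu))$ at constant cost. Apply Lemma 3 to $\xi$ with $t^*=\Lambda+\nu$, which is allowed by (3). For $i$ as in (5),

$$t^*+vJ+(sd+j)F+4=i+\Delta.$$

So for every $i$ in the segment, the output of that lemma satisfies

$$\psi_g(i+\Delta)=E_\nu(q^{-sd}\theta_v)^{q^{sd+j}}.$$

Here $sd+j\le sL$. For large $R$ we also have $L\le(G+1)d$, and hence

$$\frac{(2\pi q^{-sd})^\nu}{\nu!}\le e^{2\pi}q^{-(2G+3)sd}\le\tfrac12q^{-2sL}.$$

Thus Lemma 2 recovers $x_i$ from $\psi_g(i+\Delta)$.

Gate each $\psi_g$ by the $m$-periodic indicator of its segment shifted by $\Delta$, and add the results. The scores of Lemma 2, applied to this sum, recall the whole string.

**Layout.** Divide the first $Gd$ levels into zones $1,\dots,G$ of $d$ levels each.

Zone 1 begins by generating all the clocks side by side. There are $O(r)$ of them, each with period at most $(RL)^{O(1)}$ and with $O(s)$ changes per period. The delay $B$ affects only their phases. By Claim 6 they take $O(\log^2(RL))$ levels, which is $o(d)$ because $L>\log^3R$.

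Next come the input gates, the drums $S$ of all modules one above another, and the gates in front of the drums $Z$. By Claim 5 and (3), these also take $o(d)$ levels. So all of this fits in zone 1.

The rest of module $g$ is placed as follows.

| Part | Zones | Cost per level |
|---|---|---|
| Drum $Z$ (Claim 5) | $G-g-3$ | $\rho+O(1)$ |
| $\Theta$, $\xi$ and the first level of Lemma 3 | $G-g-2$ | $O(r)$ |
| The other $(g+1)d$ levels of Lemma 3 | $G-g-1,\dots,G-1$ | $O(r)$ |
| Output gate | $G$ | $O(1)$ |

The drum $Z$ fits in its zone because $N\le\rho(d-1)$. The drums $Z$ of different modules occupy the distinct zones $2,\dots,G-4$, so no level contains parts of two drums. Only $O(r)$ signals are forwarded through any level. Every level therefore costs at most $\rho+O(r)$, which is at most $R-1$ for large $R$. Forwarding the final sum to level $L$ and applying Claim 3 completes the proof. ∎

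### B.5 Technical Lemmas

We use the following form of [12, Theorem 2]. If $\mu\ge k$ real polynomials in $k$ variables have degree at most $D$, then the set where none of them vanishes has at most $2(4eD\mu/k)^k$ connected components.

Applying this directly would lose a factor of two in Theorem 1, because different layers enter with different degrees. Bounds that distinguish blocks of variables are known; see [5]. We derive the one we need from Warren's.

**Lemma 1.** *Consider $\mu$ real polynomials in $L$ blocks of $R$ variables, each of degree at most $D_l\ge1$ in block $l$. The number $\Sigma$ of sign vectors in $\{\pm1\}^\mu$ that they attain satisfies*

$$\Sigma\le2\big(8e(\mu/R+L)\big)^{RL}\prod_lD_l^R.$$

*Proof.* Choose one point for each sign vector. After rescaling the variables, all these points lie in $(-1,1)^{RL}$. Put $\Pi=\prod_lD_l$ and $n_l=\Pi/D_l$. Replace each variable of block $l$ by $T_{n_l}(v)$, where $v$ is a new variable and $T_n$ is the Chebyshev polynomial of degree $n$. Add the $RL$ polynomials $1-T_{n_l}(v)^2$ to the family. All $\mu+RL$ polynomials now have degree at most $2L\Pi$.

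The set $\{v:|T_n(v)|<1\}$ consists of $n$ disjoint open intervals, each mapped onto $(-1,1)$. So the set where all the added polynomials are positive consists of $\prod_ln_l^R$ disjoint open boxes, and every box contains a preimage of every chosen point. Any two of these preimages differ in their box or in their sign vector. They therefore lie in different components of the set where no polynomial vanishes. Warren's bound gives

$$\Sigma\prod_l(\Pi/D_l)^R\le2\big(8e\Pi(\mu/R+L)\big)^{RL},$$

and the powers of $\Pi$ cancel. ∎

The next lemma turns an approximate phase into an exact digit.

**Lemma 2.** *Let $\theta$ be a word, and let $0\le j<sL$. Let $y$ be real, and let $D\le q^{sL}$ be a positive integer with $Dy=q^j\theta$. Suppose that $(2\pi|y|)^n/n!\le\frac12q^{-2sL}$, and put $z=E_n(y)^D$. Then digit $j$ of $\theta$ is the unique maximizer over $a\in\{0,\dots,q-1\}$ of*

$$\operatorname{Re}\Big(z\exp\big(\pi\mathrm i\,q^{-sL}-\pi\mathrm i\,(2a+1)/q\big)\Big).$$

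*Proof.* Put $h=q^{-sL}$. Taylor's theorem gives $|E_n(y)-e^{2\pi\mathrm iy}|\le h^2/2$. Hence

$$\big|z-e^{2\pi\mathrm i\,q^j\theta}\big|\le(1+h^2/2)^D-1\le e^{h/2}-1\le h.$$

The fractional part of $q^j\theta$ is a multiple of $h$ in $[a_j/q,(a_j+1)/q)$, and both endpoints are multiples of $h$. After rotation by the angle $\pi h$, the point $e^{2\pi\mathrm i\,q^j\theta}$ thus lies in the open sector of angles $(2\pi a_j/q,\,2\pi(a_j+1)/q)$. Its distance from the boundary is at least $\sin(\pi h)\ge2h$. So the rotated $z$ lies in the same open sector. The score of $a$ is the inner product of this point with the unit bisector of sector $a$, and is uniquely largest at $a=a_j$. ∎

The last lemma produces one required power at every step. Each of its levels multiplies the exponent by $q^s$, although its cost may be far below $q^s$.

**Lemma 3.** *Let $r,d,g,s,J,F$ be positive integers with $J=gds-1$, $sF=rJ+1$ and $F\ge q^s+3$. Let $t^*\in\mathbb Z$. Given a complex signal $\xi$ and $O(r)$ suitable clocks, each of period $rJ$ with $O(s)$ changes per period, $(g+1)d+1$ levels of cost $O(r)$ compute a signal $\psi$ with*

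$$\psi\big(t^*+vJ+(sd+j)F+4\big)=\xi(t^*+vJ)^{q^{sd+j}}\qquad(v\in\mathbb Z,\ 0\le j<J).$$

*Proof.* Put $P=rJ=sF-1$. Define two $P$-periodic sequences by their values on $\{1,\dots,P\}$. Let $\iota$ be the indicator of $\{1\}$, and let $\alpha$ be the indicator of

$$\{2\}\ \cup\ \bigcup_{i=0}^{s-1}\{iF+3,\dots,iF+2+q^{i+1}-q^i\}.$$

Since $F\ge q^s+3$, the $i$-th interval ends no later than $(i+1)F-1$. The partial sums $A(\tau)=\alpha(1)+\dots+\alpha(\tau)$ therefore satisfy

$$A(iF+2)=q^i\quad(0\le i<s),\qquad A(P)=q^s.$$

We use $r$ parallel lanes, and send $\zeta=\xi(t^*+vJ)$ to lane $v\bmod r$. Number the levels from $0$, and put

$$T_k=t^*+vJ+1+k(P+1).$$

The residue of $T_k$ modulo $P$ depends only on $k$ and on the lane.

Level $0$ holds a copy of $\xi$. It also holds, for each lane, a register $z_0$ that takes the value $\xi(t-1)$ when $t\equiv T_0\pmod P$ and otherwise keeps its value. For $0\le k<(g+1)d$, write $\tau=t-T_k$ and set

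$$\begin{aligned}
f_k(t)&=z_k(t-1)\,\alpha(\tau)+1-\alpha(\tau)-\iota(\tau),\\
w_{k+1}(t)&=w_{k+1}(t-1)\,f_k(t)+\iota(\tau),\\
z_{k+1}(t)&=z_{k+1}(t-1)\,(1-\iota(\tau))+w_{k+1}(t-1)\,\iota(\tau).
\end{aligned}$$

Subscripts denote levels. These are legal updates when the clocks are supplied from the level below. Since $T_{k+1}\equiv T_k+1\pmod P$, each level passes its clocks upward with a delay of one step. A lane thus has constant cost per level.

We show by induction on $k$ that

$$z_k(t)=\zeta^{q^{ks}}\qquad\text{for }T_k\le t<T_k+P.$$

This holds for $k=0$. Assume it for $k$. At $\tau=1$, the register $w_{k+1}$ is reset to $1$. For $2\le\tau\le P$, it is multiplied by $\zeta^{q^{ks}}$ if $\alpha(\tau)=1$, and by $1$ otherwise. Hence

$$w_{k+1}(T_k+\tau)=\zeta^{q^{ks}A(\tau)}\qquad(2\le\tau\le P).$$

At time $T_k+P+1=T_{k+1}$, the register $z_{k+1}$ receives $\zeta^{q^{(k+1)s}}$ and keeps it for $P$ steps. This completes the induction.

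In particular, for $0\le i<s$,

$$w_{k+1}(t-1)=\zeta^{q^{ks+i}}\qquad\text{at }\ t=T_k+iF+3=t^*+vJ+(ks+i)F+4.$$

Pass a running sum up through the levels. For each lane, level $k+1$ adds $w_{k+1}(t-1)$ times the indicator that $\tau\equiv iF+3\pmod P$ for some $0\le i<s$ with $sd\le ks+i<sd+J$. As a function of $\tau$, this indicator is zero for $k<d$, and is the same for all $k\ge d$ except the last. It therefore needs two more clocks per lane.

Let $\psi$ be the total. The contribution with indices $v$ and $j=ks+i-sd$ arrives at time $t^*+vJ+(sd+j)F+4$. Since $F$ is coprime to $J$, the map $(v,j)\mapsto vJ+jF$ is a bijection from $\mathbb Z\times\{0,\dots,J-1\}$ to $\mathbb Z$. Exactly one contribution arrives at each time, and the lemma follows. ∎
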